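# Does the Spectral Bias of Preconditioning Survive Stochastic Gradients?

Claude

*Autonomous unpublished manuscript*

## Abstract

Yoshida and Nitanda (2025) proved that, for a ReLU neuron trained by gradient flow with preconditioner $\Sigma^p$, raising $p$ moves the learned feature toward high-variance directions. We ask what becomes of this bias when the same neuron is trained to equilibrium by small-step online SGD, and we find that strong preconditioning reverses it. For distinct covariance eigenvalues $\lambda_1>\dots>\lambda_d$, the feature concentrates on the *lowest*-variance direction as $p\to\infty$. The mean share of direction $j<d$ is asymptotic to $2\cdot3^{d-1-j}(\lambda_d/\lambda_j)^{p+1}$, and we identify the joint limit law. We also prove a dimension-free ceiling on the share of the most favored direction, valid for every spectrum and every power. The original direction of the bias persists near whitening, in high dimension at bounded condition number, and for two-level spectra with a repeated top eigenvalue.

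## 1 Introduction

A preconditioner affects which minimizer an optimizer finds, and hence how the trained model generalizes (Amari et al., 2021; Wadia et al., 2021). Yoshida and Nitanda (2025) isolate this effect with a single ReLU neuron and a radial teacher. Every feature direction is equally good in their model, so any preference comes from the optimizer. They show that the exponent in the preconditioner $\Sigma^p$ controls this preference monotonically: a larger $p$ gives more of the feature to the leading principal components.

Their theorem describes the point where gradient flow reaches the set of minimizers. SGD keeps moving after it arrives, because single-sample gradients do not vanish there. This leads to our question: *does a preconditioner keep the features that it first selects?*

Two familiar arguments predict opposite answers. A coordinate with a larger step size receives more noise, which should increase its share. Noise also pushes SGD toward flat minimizers (Blanc et al., 2020; Li et al., 2022), which should decrease it. In this model the two effects have the same order in the step size, so the answer requires an analysis of the stationary law.

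**We establish the following results.**

- For every spectrum and power, the most favored direction has mean share at most $C\nu_1\nu_2/\sum_j\nu_j^2$, where $\nu_1\ge\nu_2\ge\cdots$ are the eigenvalues of $\Sigma^{p+1}$ and $C$ is absolute (Sec. 2.2).
- For distinct eigenvalues, large $|p|$ sends the whole feature to the least favored direction. We obtain bounds uniform in the dimension, exact asymptotics and the joint limit law (Sec. 2.3).
- We compute the shares in three regimes where the original direction of the bias can persist (Sec. 3).

## 2 Theoretical Analysis

**Setup.** We use the model of Yoshida and Nitanda (2025, Theorem 2.3). Let $d\ge2$ and $\Sigma=U\Lambda U^\top$, with $U$ orthogonal and $\Lambda=\operatorname{diag}(\lambda_1\ge\dots\ge\lambda_d)$ positive definite. The data and the student are
$$\beta\sim\mathcal N(0,I_d),\qquad x=U\Lambda^{1/2}\beta,\qquad y=\|\beta\|^2-d,\qquad f_w(x)=\operatorname{ReLU}(w^\top x).$$
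In the coordinates $q=\Lambda^{1/2}U^\top w$, the loss $\frac12\mathbb E(f_w(x)-y)^2$ equals a constant plus $(\|q\|-r_*)^2/4$, where $r_*=\sqrt{2/\pi}$. The *share* of direction $j$ in the feature's sensitivity is $\rho_j=q_j^2/\|q\|^2$.

For distinct eigenvalues, their theorem says that the limiting cumulative shares $\sum_{j\le k}\rho_j$, $k<d$, of gradient flow increase strictly with $p$. As the initialization shrinks, $\rho_1\to1$ if $p>-1$ and $\rho_d\to1$ if $p<-1$.

We replace the flow by SGD with preconditioner $\Sigma^p$, step size $\eta$ and one fresh sample per step:
$$q_{t+1}=q_t-\eta D\,g(q_t,\beta_t),\qquad g(q,\beta)=(q^\top\beta-y)\mathbf 1_{\{q^\top\beta>0\}}\beta. \tag{1}$$
Here $D=\operatorname{diag}(\nu_1,\dots,\nu_d)=\Lambda^{p+1}$. Statements that do not mention $p$ hold for every positive diagonal $D$.

### 2.1 The Long-Run Law of the Learned Feature

Given a smooth function $f$ on the unit sphere, let $F$ be its extension to $\mathbb R^d\setminus\{0\}$ that is constant on the curves $s\mapsto e^{sD}q$. Each curve crosses the sphere once and transversally, so $F$ is smooth. On the sphere, define
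$$\mathcal Af=\sum_{j=1}^d\nu_j^2\big(\partial_j^2F+\gamma q_j\partial_jF\big),\qquad \gamma=\frac4{\pi(d+4)-5}\in(0,\tfrac12). \tag{2}$$

**Theorem 2.1.** *The diffusion generated by $\mathcal A$ has a unique invariant probability measure $\mu$. For every $q_0\ne0$ and smooth $f$, there are $C,c,\eta_0>0$ such that, for all $0<\eta\le\eta_0$ and $N\ge0$,*
$$\Big|\mathbb Ef\big(q_N/\|q_N\|\big)-\int f\,d\mu\Big|\le C\big(\sqrt\eta+e^{-c\eta^2N}\big).$$
*The expected excess loss is at most $C(\eta+e^{-c\eta N})$.*

Appendix B proves this by standard methods. The theorem identifies the quantities we study:
$$\bar\rho_j:=\int\rho_j\,d\mu=\lim_{\eta\to0,\ \eta^2N\to\infty}\mathbb E\rho_j(q_N).$$
They do not depend on the initialization or on the overall scale of $D$.

### 2.2 A Ceiling on the Favored Direction

**Theorem 2.2.** *There is an absolute constant $C$ such that, for all $d\ge2$ and $\nu_1\ge\dots\ge\nu_d>0$,*
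$$\bar\rho_1\le C\,\frac{\nu_1\nu_2}{\nu_1^2+\dots+\nu_d^2}.$$

See Appendix C for the proof.

**Implication 1.** Favoring one direction over all others by a factor $\theta$ caps its mean share at $C/\theta$. For a spiked covariance $\lambda_1>\lambda_2=\dots=\lambda_d$, set $\theta=(\lambda_1/\lambda_2)^{p+1}$. Then, for every $p>-1$,
$$\bar\rho_1\le\frac{C\theta}{\theta^2+d-1}\le\frac{C}{2\sqrt{d-1}}.$$
Each of these powers aligns gradient flow from a small initialization with the spike. In high dimension, none of them keeps SGD there.

### 2.3 Reversal of the Spectral Bias

The mass that leaves the first direction does not settle in the second. It passes down the whole spectrum.

**Theorem 2.3.**

*(a) Let $2\le K\le d$ and $\lambda_1>\dots>\lambda_K$. There is a constant $C$, depending only on these $K$ numbers, such that for all $p\ge-1$,*
$$\sum_{j=1}^d\lambda_j^{p+1}\bar\rho_j\le C\lambda_K^{p+1}.$$
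*In particular, $\sum_{j<K}\bar\rho_j\le C(\lambda_K/\lambda_{K-1})^{p+1}$, uniformly in $d$ and in the remaining eigenvalues.*

*(b) Fix $\lambda_1>\dots>\lambda_d$. Let $\xi_1,\dots,\xi_{d-1}$ be independent, each distributed as the equal mixture of $\chi_1^2$ and $\chi_3^2$. As $p\to\infty$, under $\mu$,*
$$\Big((\lambda_j/\lambda_d)^{p+1}\rho_j\Big)_{j<d}\ \Longrightarrow\ \Big(\xi_j\prod_{l=j+1}^{d-1}(1+\xi_l)\Big)_{j<d},$$
*with convergence of all moments. Consequently,*
$$\bar\rho_j\sim2\cdot3^{d-1-j}\Big(\frac{\lambda_d}{\lambda_j}\Big)^{p+1}\quad(j<d),\qquad\bar\rho_d\to1.$$
*Reversing the order of the coordinates gives the corresponding statement for $p\to-\infty$, where $\bar\rho_1\to1$.*

See Appendix D for the proof.

**Implication 2.** On every spectrum covered by the gradient-flow theorem, a sufficiently strong preconditioner leads SGD to the opposite end of the spectrum. The loss does not register this change, since it stays within $O(\eta)$ of its minimum in expectation after the initial descent.

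## 3 Analysis of Complementary Regimes

The following results, proved in Appendix E, show where the reversal stops.

### 3.1 On Powers near Whitening

**Proposition 3.1.** *At $p=-1$, we have $\bar\rho_j=1/d$ and*
$$\frac{\mathrm d\bar\rho_j}{\mathrm dp}=\frac{d-2+\gamma}{d(d+2)}\Big(\log\lambda_j-\frac1d\sum_i\log\lambda_i\Big).$$

For distinct eigenvalues and $k<d$, the cumulative share $\sum_{j\le k}\bar\rho_j$ therefore crosses $k/d$ upward at $p=-1$. Yet it tends to $1$ as $p\to-\infty$ and to $0$ as $p\to\infty$. **None of these cumulative shares is monotone in $p$.**

### 3.2 On High Dimension

**Proposition 3.2.** *If $\max_j\nu_j\le M\min_j\nu_j$, then, uniformly in $j$,*
$$\bar\rho_j=\frac{\nu_j}{\sum_i\nu_i}\big(1+O_M(1/d)\big).$$

**When many directions have comparable step sizes, the shares are proportional to $\lambda_j^{p+1}$ to leading order.** The bias has the same direction as under gradient flow, but no single direction dominates.

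### 3.3 On Repeated Eigenvalues

**Proposition 3.3.** *Let $D=\operatorname{diag}(\theta I_k,I_{d-k})$ with $1\le k<d$. Put $X=\sum_{j\le k}\rho_j$ and $m=1+(\theta-1)X$. Under $\mu$, the density of $X$ is proportional to*
$$X^{\frac k2-1}(1-X)^{\frac{d-k}2-1}\,m\,\exp\Big\{\frac{\theta-1}{2\theta}\big[(k-2)\theta+d-k-2\big]X+\frac{\gamma m^2}{4\theta}\Big\}.$$
*As $\theta\to\infty$, $X$ converges in probability to $0$ if $k=1$, and to $1$ if $k\ge2$.*

**SGD abandons one strongly favored direction, but keeps two or more equally favored ones.**

As an example, take the "High" spectrum of Yoshida and Nitanda, with $d=10$ and one eigenvalue 100 times the others, together with the radial teacher. For plain SGD ($p=0$), the density gives $\bar\rho_1\approx0.02$. Whitening gives $0.1$.

**Relation to prior work.** At a minimizer, the nonzero eigenvalue of the preconditioned Hessian is $\frac12\sum_j\nu_j\rho_j$. Theorem 2.3 thus ends at the flattest minimizers in the preconditioned metric, as analyses of label noise would suggest (Blanc et al., 2020; Li et al., 2022). Those analyses have no noise tangent to the minimizers, and their conclusion does not carry over in general. For $k\ge2$, Proposition 3.3 ends at the *sharpest* minimizers.

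## 4 Limitation and Future Work

Like the theorem we compare with, our results concern one neuron, Gaussian inputs and a radial teacher. They do not contradict that theorem or the accompanying experiments. We take the small-step, long-time limit before varying $p$, and we do not track how the constants in Theorem 2.1 depend on $D$ and $d$. It remains open whether a fixed large ratio between consecutive $\nu_j$ forces concentration at the bottom of the spectrum uniformly in $d$. Wider networks are another open case.

## 5 Conclusion

In the model where preconditioning provably selects features, the feature that SGD first reaches can be nearly orthogonal to the one it keeps. Mild preconditioning retains the direction of its bias, while strong preconditioning of a simple spectrum reverses it. A rule for choosing $p$ to favor particular features must therefore account for gradient noise and training time.

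## A Related Work

**SGD near a manifold of minimizers.** Projecting along the deterministic flow to obtain a limiting diffusion is due to Katzenberger (1991). Li et al. (2022) applied it to SGD, and Li et al. (2025) and Zhang et al. (2026) treat adaptive preconditioners over $O(\eta^{-2})$ steps. The operator (2) is an instance of this construction. Our proof of Theorem 2.1 combines it with the backward-equation argument of Talay and Tubaro (1990). Our contribution is the analysis of the invariant measure.

**Symmetry and noise.** Ziyin et al. (2024) find noise equilibria along symmetries of the per-sample loss. Menon et al. (2026) study Langevin noise that respects an isometric group action. Here rotations preserve the population loss, but neither the per-sample loss nor the preconditioner.

**Several temperatures.** Abdoli and Löwen (2025) analyze, perturbatively, a particle in a planar ring with two temperatures and a common mobility. Alberici et al. (2024) study two temperatures with separated time scales. Our proof of Theorem 2.3(b) averages fast variables through a Poisson equation, a method that goes back at least to Papanicolaou et al. (1977).

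## B Proof of Theorem 2.1

**The diffusion.** Define $\Gamma$ by $\mathcal A(f_1f_2)=f_1\mathcal Af_2+f_2\mathcal Af_1+2\Gamma(f_1,f_2)$. Then $\Gamma(f):=\Gamma(f,f)=\sum_j\nu_j^2(\partial_jF)^2$, so $\mathcal A$ is elliptic.

A smooth elliptic diffusion on a compact connected manifold has a unique invariant probability measure $\mu$. It has a smooth positive density and is characterized by $\int\mathcal Af\,d\mu=0$ for all smooth $f$ (Ikeda and Watanabe, 1989, Ch. V). Moreover, $f_s:=e^{s\mathcal A}f-\int f\,d\mu$ satisfies
$$\|f_s\|_{C^4}\le Ce^{-cs}. \tag{3}$$
Indeed, Doeblin's theorem gives exponential decay of each $\mathcal A^lf_s$ in the supremum norm, and elliptic regularity gives (3).

**Gradient moments.** For $q\ne0$, put $r=\|q\|$, $e=q/r$, $\Delta=r-r_*$ and $G=e^\top\beta$. With $Z=\|\beta-Ge\|^2-(d-1)$ and $R=rG-G^2+1$, we have
$$g=(R-Z)\mathbf 1_{\{G>0\}}\beta .$$
Thus $\mathbb E\|g\|^l\le C_l(1+r)^l$. An update can reach $0$ only if $\beta$ is parallel to $D^{-1}q$, so almost surely no iterate vanishes.

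Given $G>0$, the first six moments of $G$ are $r_*,1,2r_*,3,8r_*,15$. By symmetry,
$$\mathbb Eg=\tfrac12\Delta e,\qquad\mathbb Egg^\top=a(r)ee^\top+b(r)(I-ee^\top),$$
where $a$ and $b$ are quadratic polynomials. At $r=r_*$, the conditional means of $R$, $R^2$ and $R^2G^2$ are $r_*^2$, $2-r_*^2$ and $10-9r_*^2$. If $G'$ is a coordinate of $\beta$ orthogonal to $e$, then $\mathbb EZ^2=2d-2$, $\mathbb EZG'^2=2$ and $\mathbb EZ^2G'^2=2d+6$. Hence
$$2a(r_*)=2d+8-9r_*^2,\qquad2b(r_*)=2d+8-5r_*^2,\qquad1-\frac{a(r_*)}{b(r_*)}=\gamma.$$

**The radius.** Let $q'=q-\eta Dg$, with corresponding $r'$ and $\Delta'$. We have
$$|r'-r|\le\eta\|Dg\|,\qquad0\le r'-r+\eta e^\top Dg\le\frac{\eta^2\|Dg\|^2}{2r}.$$
Expand $\Delta'^4$. In the term $4\Delta^3(r'-r)$, use the lower bound if $\Delta<0$, and the upper bound with $\Delta\le r$ otherwise. For small $\eta$, this gives
$$\mathbb E\Delta'^4\le(1-2\eta\min_j\nu_j)\Delta^4+C\eta^2(\Delta^2+\Delta^4)+C\eta^4\le(1-c\eta)\Delta^4+C\eta^3.$$
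Therefore
$$\mathbb E\Delta_t^4\le C(\eta^2+e^{-c\eta t}), \tag{4}$$
which implies the bound on the loss.

**The direction.** Fix a smooth $\psi$, compactly supported in $(0,\infty)$ and equal to one near $r_*$. Put $\tilde f(q)=\psi(\|q\|)F(q/r_*)$, and expand $\mathbb E\tilde f(q')-\tilde f(q)$ to second order.

The first-order term vanishes near $r=r_*$ because $Dq\cdot\nabla F=0$. It is therefore $O(\eta\Delta^4\|f\|_{C^1})$ everywhere.

The second-order term is compactly supported and Lipschitz in $q$. Differentiating $Dq\cdot\nabla F=0$ along $Dq$ gives $(Dq)^\top\nabla^2F\,Dq=-D^2q\cdot\nabla F$. So the value of this term at $r_*e$ is $\hat\eta\,\mathcal Af(e)$, where $\hat\eta=\eta^2b(r_*)/(2r_*^2)$. Consequently,
$$\big|\mathbb E\tilde f(q')-\tilde f(q)-\hat\eta\,\mathcal Af(e)\big|\le C\|f\|_{C^3}\big(\eta\Delta^4+\eta^2|\Delta|+\eta^3\big).$$
By (3), we also have
$$\tilde f_{s+\hat\eta}(q)-\tilde f_s(q)=\hat\eta\,\mathcal Af_s(e)+O\big(e^{-cs}(\eta^2|\Delta|+\eta^4)\big).$$
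Take $s=(N-t-1)\hat\eta$ and use (4):
$$\big|\mathbb E\tilde f_s(q_{t+1})-\mathbb E\tilde f_{s+\hat\eta}(q_t)\big|\le Ce^{-cs}\big(\eta^{5/2}+\eta e^{-c\eta t/4}\big).$$
Summing over $t<N$ and bounding $\tilde f_{N\hat\eta}(q_0)$ by (3) gives $|\mathbb E\tilde f_0(q_N)|\le C(\sqrt\eta+e^{-c\hat\eta N})$. Finally, $|\tilde f_0(q)-f_0(e)|\le C|\Delta|$, and (4) completes the proof. ∎

## C Proof of Theorem 2.2

From now on, $\mathbb E$ denotes expectation under $\mu$, so $\mathbb E\mathcal Af=0$ for smooth $f$. On the simplex of shares, define
$$m=\sum_j\nu_j\rho_j,\qquad\omega_j=\frac{\nu_j\rho_j}m,\qquad\langle\nu^l\rangle=\sum_j\nu_j^l\omega_j,\qquad T=\sum_j\nu_j^2.$$
The vector fields $Y_j=\partial_{\rho_j}-\sum_i\omega_i\partial_{\rho_i}$ are tangent to the hyperplane $\sum_i\rho_i=1$. They satisfy
$$Y_j\rho_i=\delta_{ij}-\omega_i,\qquad Y_jm=\nu_j-\langle\nu\rangle,\qquad mY_j\omega_i=\nu_i\delta_{ij}-\omega_i(\nu_i+\nu_j-\langle\nu\rangle). \tag{5}$$

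For use in Appendix D, we allow weights $\kappa_j\in[1,2]$ and set $\mathcal A_\kappa f=\sum_j\nu_j^2(\kappa_j\partial_j^2F+\gamma q_j\partial_jF)$. We write $\Gamma_\kappa$ for the associated form.

**Lemma C.1.** *For a smooth function $V(\rho)$,*
$$\mathcal A_\kappa V=\sum_j\kappa_j\nu_j^2\Big[4\rho_jY_j^2V+\Big(2-4\omega_j+\frac{2\gamma\rho_j}{\kappa_j}\Big)Y_jV\Big],\qquad\Gamma_\kappa(V)=4\sum_j\kappa_j\nu_j^2\rho_j(Y_jV)^2.$$

*Proof.* Write $F(q)=H(v)$ with $v_j=q_j^2$. Invariance gives $\sum_i\nu_iv_i\partial_iH=0$, and differentiating gives $\sum_i\nu_iv_i\partial_i\partial_jH=-\nu_j\partial_jH$. On the simplex, therefore, $Y_jV=\partial_jH$ and $Y_j^2V=\partial_j^2H+\nu_j\partial_jH/m$. Substitute these into $\partial_jF=2q_j\partial_jH$ and $\partial_j^2F=2\partial_jH+4v_j\partial_j^2H$. ∎

The coefficient $2-4\omega_j$ turns negative when one direction accounts for most of $m$. The next lemma exploits this sign change. Assume $\nu_1\ge\dots\ge\nu_d$, and set
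$$\epsilon=\nu_2/\nu_1,\qquad z=1-\omega_1,\qquad\zeta=z+\epsilon,\qquad S=\sum_{j>1}\nu_j^2.$$

**Lemma C.2.** *Let $s\ge1$ and $V=\rho_1\zeta^{-s}$. With $C_s$ depending only on $s$,*
$$\mathcal A_\kappa V\le C_s\nu_1^2-\tfrac12\zeta^{-s}\big(\nu_1^2z+(1-z)S\big),\qquad\Gamma_\kappa(V)\le C_s\nu_1m\,\zeta^{-2s}. \tag{6}$$
*With an absolute constant $C$,*
$$|\mathcal A_\kappa z|+\Gamma_\kappa(z)\le C\nu_1T/m,\qquad|\mathcal A_\kappa m|+\Gamma_\kappa(m)/m\le C\nu_1T. \tag{7}$$

*Proof.* By scaling, take $\nu_1=1$. Write $\omega=\omega_1$ and $\sigma=\sum_{j>1}\nu_j\omega_j\in[0,\epsilon z]$, so that $\langle\nu\rangle=\omega+\sigma$. For $j>1$, (5) gives
$$\begin{aligned}
mY_1z&=-(z^2+\omega\sigma)=O(z\zeta),& mY_1\sigma&=-\sum_{i>1}\nu_i\omega_i(\nu_i+z-\sigma)=O(\epsilon z\zeta),\\
mY_jz&=\omega(z-\sigma+\nu_j)\in[0,\zeta],& mY_j\sigma&=\nu_j^2+O(\sigma)=O(\epsilon\zeta).
\end{aligned} \tag{8}$$
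Together with (5), these show that $mY_iz$, $m^2Y_i^2z$, $Y_im$ and $mY_i^2m$ are bounded for every $i$. Since $\sum_i\nu_i^2\rho_i\le m$ and $T\ge1$, (7) follows.

Using $\rho_1=\omega m$, we obtain
$$Y_1V=\zeta^{-s}\Big(z+s\omega\frac{z^2+\omega\sigma}\zeta\Big),\qquad Y_jV=-\zeta^{-s}\Big(\omega+s\omega^2\frac{z-\sigma+\nu_j}\zeta\Big).$$
Hence
$$z\le\zeta^sY_1V\le(1+s)z,\qquad\omega\le-\zeta^sY_jV\le(1+s)\omega,$$
which proves the bound on $\Gamma_\kappa(V)$. Differentiating again with (8) gives
$$mY_1^2V=O_s(z\zeta^{1-s}),\qquad mY_j^2V=O_s(\zeta^{-s}).$$

Now apply Lemma C.1. Because $2\gamma<1$, the coefficient of $Y_1V$ in the first bracket is at most $-1+4z$. The first summand is thus at most $-z\zeta^{-s}+C_sz\zeta^{1-s}$. For $j>1$, we have $Y_jV\le0$ and $\nu_j^2\rho_j\le\epsilon\omega_jm$. The $j$th summand is thus at most $(-2\omega\nu_j^2+C_s\epsilon\omega_j)\zeta^{-s}$. Summing,
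$$\mathcal A_\kappa V\le-\zeta^{-s}(z+2\omega S)+C_s'z\zeta^{1-s}.$$
If $\zeta\le1/(2C_s')$, the last term is at most $z\zeta^{-s}/2$. Otherwise it is bounded in terms of $s$. This proves (6). ∎

We now prove Theorem 2.2. Since $S\ge\epsilon^2\nu_1^2$,
$$\nu_1^2z+(1-z)S\ge\nu_1^2\max(z,\epsilon^2)\ge\nu_1^2\zeta^2/4. \tag{9}$$
Normalize $\nu_1=1$ and take expectations in (6) with $\kappa_j=1$. The choice $s=3$, with (9), gives $\mathbb E\zeta^{-1}\le C$. The choice $s=1$ gives $\mathbb E[\omega_1/\zeta]\le C/S$.

Also $mz=\sum_{j>1}\nu_j\rho_j\le\epsilon$ and $m\le1$, so $m\zeta\le2\epsilon$. Therefore
$$\bar\rho_1=\mathbb E[\omega_1m]\le2\epsilon\,\mathbb E[\omega_1/\zeta]\le2C\epsilon\min(1,1/S)\le\frac{4C\epsilon}{1+S}.\qquad∎$$

## D Proof of Theorem 2.3

We remove the leading coordinates one at a time and apply Lemma C.2 to those that remain. The test functions have extensions $F$ that do not depend on the removed coordinates, so the larger noise in those coordinates drops out exactly.

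**Setup.** Normalize $\nu_1=1$ and put $n=1/\nu_K$. There is a fixed $c>0$ such that
$$n^{-1}\le\nu_{k+1}/\nu_k\le n^{-c}\qquad(k<K).$$
Part (a) asserts $\mathbb Em\le C/n$. This is trivial for bounded $n$, so we take $n$ large. A quantity is *negligible* if it is $O(n^{-t})$ for every $t$. In Steps 1–3, all estimates are uniform in $d$ and in $\lambda_{K+1},\dots,\lambda_d$.

**Step 1: reduced shares.** For $k\le K$, on the open set where $(\rho_k,\dots,\rho_d)\ne0$, define the smooth functions $\tau_k\ge0$ and $\rho^{(k)}$ by
$$\rho_j^{(k)}=e^{2\nu_j\tau_k}\rho_j\quad(j\ge k),\qquad\sum_{j\ge k}\rho_j^{(k)}=1.$$
Let $m_k$ and, for $k<K$, $z_k,\zeta_k,S_k$ be the quantities of Appendix C computed from $\rho^{(k)}$ and $(\nu_k,\dots,\nu_d)$.

The invariant extension of $V(\rho^{(k)})$ depends only on $q_k,\dots,q_d$. Differentiate $F(q)=F(e^{\tau D}q)$ with $\tau$ fixed, and then set $\tau=\tau_k$. This gives
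$$\mathcal A\big[V(\rho^{(k)})\big]=(\mathcal A_\kappa V)(\rho^{(k)}),\qquad\kappa_j=e^{2\nu_j\tau_k}, \tag{10}$$
and likewise for $\Gamma$. The operator on the right acts on coordinates $k,\dots,d$, with the original $\gamma$.

For $\alpha\in(0,c)$, let $\Omega_1(\alpha)$ be the sphere and set $\Omega_{k+1}(\alpha)=\Omega_k(\alpha)\cap\{z_k\ge n^{-\alpha}\}$. Each $\Omega_k(\alpha)$ is a compact subset of the domain of $\rho^{(k)}$. With $\delta=\tau_{l+1}-\tau_l\ge0$,
$$\frac{m_l}{\nu_l}\ge\rho_l^{(l)}=\sum_{j>l}\rho_j^{(l)}(e^{2\nu_j\delta}-1)\ge2\delta z_lm_l.$$
So $2\nu_l\delta\le1/z_l$, and $2\nu_k\tau_k\le Kn^{\alpha-c}$ on $\Omega_k(\alpha)$. On this set we conclude that
$$e^{2\nu_j\tau_k}=1+O(n^{\alpha-c})\quad(j\ge k),\qquad m_{l+1}=z_lm_l\big(1+O(n^{\alpha-c})\big)\quad(l<k). \tag{11}$$
In particular, the weights in (10) lie in $[1,2]$, and $m_k\le2m_l$ for $l\le k$.

**Step 2: localization.** We will prove by induction on $k\le K$ that
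$$T\,\mu\big(\Omega_k(\alpha)^c\big)\text{ is negligible for every }\alpha\in(0,c). \tag{H$_k$}$$
First we record a consequence of (H$_k$). Fix a smooth $\chi$ with values in $[0,1]$, equal to zero on $[0,1]$ and one on $[2,\infty)$. Put $\chi_k=\prod_{l<k}\chi(n^\alpha z_l)$, extended by zero. This function is smooth, is supported in $\Omega_k(\alpha)$, and equals one near $\Omega_k(\alpha/2)$. By (7), (10) and (11),
$$|\mathcal A\chi_k|+\Gamma(\chi_k)\le Cn^{2\alpha}T/m_k\quad\text{on }\Omega_k(\alpha).$$
Suppose that $V$ is smooth near $\Omega_k(\alpha)$ and that $|V|+\Gamma(V)\le n^{O(1)}m_k$ there. Then $\mathbb E\mathcal A(\chi_kV)=0$ and the Cauchy–Schwarz inequality for $\Gamma$ give
$$\big|\mathbb E[\chi_k\mathcal AV]\big|=\big|\mathbb E[V\mathcal A\chi_k+2\Gamma(V,\chi_k)]\big|\le n^{O(1)}T\mu\big(\Omega_k(\alpha/2)^c\big). \tag{12}$$
Under (H$_k$), this is negligible.

**Step 3: induction and part (a).** Statement (H$_1$) is trivial. Assume (H$_k$) for some $k<K$, and take $V=\rho_k^{(k)}\zeta_k^{-s}$. Since $\rho_k^{(k)}\le nm_k$ and $\zeta_k\ge1/n$, the second bound in (6) shows that (12) applies. The first bound in (6) then gives, for every $s\ge1$,
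$$\mathbb E\Big[\chi_k\zeta_k^{-s}\big(\nu_k^2z_k+(1-z_k)S_k\big)\Big]\le C_s\nu_k^2. \tag{13}$$
Where $z_k<n^{-\alpha}$, we have $\zeta_k\le2n^{-\alpha}$ and $1-z_k\ge1/2$. Also $T\le k+S_k\le(1+Kn^2)S_k$. Hence
$$T\,\mathbb E\big[\chi_k\mathbf 1_{\{z_k<n^{-\alpha}\}}\big]\le C_sn^{2-\alpha s}.$$
Since $s$ is arbitrary and $\chi_k=1$ on $\Omega_k(\alpha/2)$, this proves (H$_{k+1}$).

On $\Omega_K(\alpha)$ we have $\zeta_k\le2z_k$ and $\chi_K\le\chi_k$. So (9) and (13) give $\mathbb E[\chi_Kz_k^{-s}]\le C_s$ for all $s\ge1$ and $k<K$. By (11) and $m_K\le\nu_K$,
$$m=m_1\le C\nu_K\prod_{k<K}z_k^{-1}\quad\text{on }\Omega_K(\alpha).$$
Hölder's inequality yields $\mathbb E[\chi_Km]\le C\nu_K$. The remainder $\mathbb E[(1-\chi_K)m]$ is negligible by (H$_K$). This proves (a).

**Step 4: the limit law.** Now fix $d$, take $K=d$, and put $u_k=z_k^{-1}-1$. The variables $\xi_j$ have density
$$\varphi(u)=\frac{(1+u)e^{-u/2}}{2\sqrt{2\pi u}},\qquad u>0.$$
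Define
$$\mathcal Dh=\frac1\varphi\Big(\frac{4u\varphi}{(1+u)^2}h'\Big)'=\frac{4uh''+\big(2-2u-\frac{4u}{1+u}\big)h'}{(1+u)^2}.$$
For a polynomial $P$ with $\int P\varphi=0$, the equation $\mathcal Dh=P$ is solved by
$$h'(u)=\frac{(1+u)^2}{4u\varphi(u)}\int_0^uP\varphi=-\frac{(1+u)^2}{4u\varphi(u)}\int_u^\infty P\varphi.$$
The first expression shows that $h$ is smooth at zero. The second, with the equation, shows that $h$, $h'$ and $h''$ grow at most polynomially.

We first compute $\mathcal A_\kappa h(u)$ for $u=z^{-1}-1$, in the notation of Lemma C.2 with $\nu_1=1$. By (5) and (8),
$$mY_1u=1+\omega\sigma/z^2,\qquad Y_1m=z-\sigma.$$
Up to errors $O(\epsilon z^{-C})$, it follows that $mY_1h=h'$ and $m^2Y_1^2h=h''-zh'$. The summands with $j>1$ contribute $O(\epsilon z^{-C})$ to $m\mathcal A_\kappa h$. So does the term containing $\gamma\rho_1$, because $\rho_1\le\epsilon/z$. Thus
$$zm\,\mathcal A_\kappa h=\kappa_1z\big[4\omega(h''-zh')+(2-4\omega)h'\big]+O(\epsilon z^{-C})=\kappa_1\mathcal Dh+O(\epsilon z^{-C}).$$
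Applying this at level $k$ and restoring the scale, we obtain on $\Omega_d(\alpha)$
$$m_{k+1}\,\mathcal A[h(u_k)]=\nu_k^3\big(P(u_k)+O(n^{C\alpha-c})\big). \tag{14}$$
Here and below, the constants $C$ in exponents do not depend on $\alpha$.

Let $\Psi$ be a monomial in $u_{k+1},\dots,u_{d-1}$, and put $J=m_{k+1}\Psi$. On $\Omega_d(\alpha)$, all $u_l$ and all ratios $m_l/m_{l'}$ are $O(n^{C\alpha})$. Apply (7) at each level $l$, where $\sum_{j\ge l}\nu_j^2\le d\nu_l^2$. The product and chain rules give
$$\mathcal AJ=O(n^{C\alpha}\nu_{k+1}^3),\qquad\Gamma(J)=O(n^{C\alpha}\nu_{k+1}^3m_k),\qquad\Gamma(h(u_k))=O(n^{C\alpha}\nu_k^3/m_k).$$
Combining these with (14),
$$\nu_k^{-3}\mathcal A[J\,h(u_k)]=\Psi P(u_k)+O(n^{C\alpha-c}).$$
Since $m_d=1/n$, the function $V=Jh(u_k)$ meets the conditions for (12) at level $d$. For small enough $\alpha$, we conclude that
$$\mathbb E[\chi_d\,\Psi\,P(u_k)]\to0.$$
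By (H$_d$), changing $\alpha$ changes this expectation negligibly. The limit therefore holds with one fixed $\alpha$ for all $P$ and $\Psi$.

Take $P(u)=u^s-\mathbb E\xi_1^s$ and induct downward on $k$. Under $\chi_d\,d\mu$, whose mass tends to one, every joint moment of $(u_1,\dots,u_{d-1})$ converges to that of $(\xi_1,\dots,\xi_{d-1})$. The limit has exponential tails, so convergence in distribution follows.

Finally, (11) and $m_d=\nu_d$ give, uniformly on $\Omega_d(\alpha)$,
$$\frac{\nu_j\rho_j}{\nu_d}=(1+o(1))\frac{u_jz_jm_j}{\nu_d}=(1+o(1))\,u_j\prod_{l=j+1}^{d-1}(1+u_l).$$
The left side is at most $n$ everywhere, so the set $\{\chi_d\ne1\}$ contributes negligibly to its moments. As $\mathbb E\xi_j=2$, part (b) follows. ∎

## E Proofs of Propositions 3.1–3.3

Lemma C.1 and (5) give
$$\tfrac12\mathcal A\rho_i=\nu_i^2-\omega_i\Big[T-4\langle\nu^2\rangle+2\langle\nu\rangle^2+4\nu_i^2-2\nu_i\langle\nu\rangle+\gamma m(\langle\nu\rangle-\nu_i)\Big]. \tag{15}$$

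**Proof of Proposition 3.1.** Put $t=p+1$. Rescale $D$ so that $\nu_j=e^{t\ell_j}$, where $\ell_j=\log\lambda_j-\frac1d\sum_i\log\lambda_i$. With $\bar\ell=\sum_j\ell_j\rho_j$, (15) becomes
$$\tfrac12\mathcal A\rho_i=1-d\rho_i+t\big[2\ell_i-(d+6-\gamma)\rho_i(\ell_i-\bar\ell)\big]+O(t^2).$$
At $t=0$, $\mathcal A$ is the spherical Laplacian. By compactness and uniqueness of its invariant measure, $\mu$ converges weakly to the uniform law as $t\to0$. Under that law, $\mathbb E\rho_i\rho_j=(1+2\delta_{ij})/(d(d+2))$, so $\mathbb E\rho_i(\ell_i-\bar\ell)=\ell_i/(d+2)$. Taking expectations above gives
$$d\bar\rho_i=1+t\,\frac{d-2+\gamma}{d+2}\,\ell_i+o(t).\qquad∎$$

**Proof of Proposition 3.2.** Rescale so that $\nu_j\in[1/M,1]$. All constants below depend only on $M$. By (15) and Lemma C.1,
$$\tfrac12\mathcal A\rho_i=\nu_i^2-T\nu_i\rho_i/m+O(\rho_i),\qquad\Gamma(\rho_i,\rho_j)=O(\delta_{ij}\rho_i+\rho_i\rho_j).$$
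Hence
$$\tfrac12\mathcal A(\rho_i\rho_j)=\nu_j^2\rho_i+\nu_i^2\rho_j-T(\nu_i+\nu_j)\frac{\rho_i\rho_j}m+O(\delta_{ij}\rho_i+\rho_i\rho_j).$$
Multiply by $\nu_j/(\nu_i+\nu_j)$ and sum over $j$. The term containing $m$ becomes exactly $-T\rho_i$. Taking expectations and writing $h_j=\bar\rho_j/\nu_j$ gives
$$\sum_j\frac{\nu_i^2\nu_j^2}{\nu_i+\nu_j}(h_j-h_i)=O(h_i).$$
Choose $i$ first to maximize and then to minimize $h_i$. This shows that both $\sum_j(h_{\max}-h_j)$ and $\sum_j(h_j-h_{\min})$ are $O(h_{\max})$. Adding them, $h_{\max}-h_{\min}=O(h_{\max}/d)$. Since $\sum_j\nu_jh_j=1$, the claim follows for large $d$. For bounded $d$ it follows from $0\le\bar\rho_j\le1$. ∎

**Proof of Proposition 3.3.** Put $W=\sum_{j\le k}\omega_j=\theta X/m$, so that $W'(X)=\theta/m^2$. On functions of $X$, the field $Y_j$ acts as $(1-W)\partial_X$ for $j\le k$ and as $-W\partial_X$ for $j>k$. Lemma C.1 gives $\mathcal Af(X)=Af''+Bf'$, with
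$$A=\frac{4\theta^2X(1-X)}{m^2},\qquad\frac BA=-\frac{\theta-1}m+\frac{km}{2X}-\frac{(d-k)m}{2\theta(1-X)}-\frac{\theta^2-1}\theta+\frac{\gamma(\theta-1)m}{2\theta}.$$
Integration shows that $\phi=A^{-1}\exp\int(B/A)$ is proportional to the stated density, and $\mathcal Af=\phi^{-1}(A\phi f')'$.

Let $\psi\in C_c^\infty(0,1)$ satisfy $\int\psi\phi=0$. Then $f'=(A\phi)^{-1}\int_0^X\psi\phi$ is smooth and compactly supported, so $\mathbb E\psi(X)=\mathbb E\mathcal Af=0$. The law of $X$ on $(0,1)$ is therefore a multiple of $\phi$. It has no mass at the endpoints because $\mu$ has a density.

As $\theta\to\infty$, the exponent in the density is $\frac\theta2\big[(k-2)X+\gamma X^2/2\big]+O(1)$, while $1\le m\le\theta$. Since $0<\gamma<1/2$, the bracket has its unique maximum on $[0,1]$ at $0$ when $k=1$, and at $1$ when $k\ge2$. Laplace's method gives the two limits. ∎
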